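# The Identifying Power of Additive Utility with Discrete Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument with $n$ values shifts selection among $K$ unordered treatments. Selection follows an additive random-utility model (ARUM) in which both the mean values and the distribution of the shocks are unknown. We ask how well the data identify mean outcomes under untried policies, indexed by the treatment shares that they induce. On average over the distribution that generated the instrument values, the error is of order $1/n$ up to logarithmic factors. This is the rate for a binary treatment; it holds for every $K$, and it is optimal. The absence of two-way flows does not deliver it. Even if we add every restriction that ARUM places on a fixed number of policies, the error can remain of order $n^{-1/(K-1)}$. As a consequence, with three or more treatments no test that examines a bounded number of instrument values at a time is sharp for ARUM. We also bound selection-corrected coefficients without index sufficiency, and we show that instruments that target individual treatments turn the average guarantee into a uniform one.

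## Introduction

When the treatment is binary, a discrete instrument is easy to visualize. Monotonicity is equivalent to a latent index model (Vytlacil, 2002), and the propensity score places the instrument values on a line. Evaluating a new policy within their range amounts to interpolating between them. With $n$ well-spread values the gaps have length of order $1/n$, and so do the bounds. Mogstad, Santos, and Torgovitsky (2018) compute such bounds, and Chavez (2026) derives their widths for a given design.

Much less is known with $K\ge3$ unordered treatments. Lee and Salanié (2026), hereafter LS, study discrete instruments under an additive random-utility model (ARUM). They use additivity to exclude direct two-way flows between treatments, and they add assumptions on which instrument values *target* which treatments. They stress two difficulties. The mean values that define targeting are unobserved, and the degree of underidentification grows quickly with the number of treatments. Their application ends with a question that is exposed to both: what would happen under an expansion of Head Start that was never tried?

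This paper determines how much ARUM alone says about untried policies. There is a natural pessimistic guess. The propensity scores now lie in a simplex of dimension $K-1$, where $n$ points leave gaps of order $n^{-1/(K-1)}$. Since neither the mean values nor the distribution of the shocks is known, there seems to be nothing to interpolate with. Work on selection corrections has dealt with this dimension by parametric assumptions (Lee, 1983; Dubin and McFadden, 1984), by index sufficiency (Dahl, 2002), or by restrictions such as exchangeability (Kim, 2026).

Our main result, Proposition 3, shows that the guess is wrong. Let the instrument values be drawn from an arbitrary distribution of policies. Then any two ARUM models that fit the data make predictions that differ, on average over this distribution, by at most $1/n$ times a power of $\log n$. We need bounded outcomes, but no smoothness and no restriction on the dependence between shocks and outcomes. The number of instrument values required for a given accuracy is also polynomial in $K$.

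Our second main result, Proposition 7, shows that the guess is right for the restrictions through which ARUM is usually put to work. Exclude two-way flows and all longer cycles, fix any $k$, and impose every restriction that ARUM places on $k$ policies at a time. The identified set can still have a width of order $n^{-1/(K-1)}$. Additivity adds nothing to the absence of two-way flows when there are two treatments, but it changes the rate of identification when there are three or more.

Finally, we locate the contribution of targeting. Without it, the bounds for any one policy may remain wide. With it, a suitable design bounds all policies at once, as well as the treatment effects on their complier groups. Table 1 summarizes.

**Table 1: Size of the identified set with $n$ instrument values**

| Assumptions | Average over policies | Worst single policy |
|---|---|---|
| No cycles, and all restrictions on $k$ policies at a time | $n^{-1/(K-1)}$ | $n^{-1/(K-1)}$ |
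| ARUM | $1/n$ | $n^{-1/(K-1)}$ |
| ARUM, targeting doses of unknown strength | $1/n$ | at most $n^{-1/2}$ |
| ARUM, targeting doses of known strength | $1/n$ | $1/n$ |

*Notes: Rates are for the least favorable data, up to logarithms and to constants that depend on $K$ and $k$. In the last two rows, single policies are indexed by their doses and the design is adapted to the selection model. The $n^{-1/2}$ bound assumes that take-up is Lipschitz in the dose.*

Two facts drive the main result. First, about $1/\varepsilon$ types of individuals reproduce the choices and outcomes of any population within $\varepsilon$, under all policies at once. Second, additivity leaves few ways to arrange these types, so that their responses can be recorded in about $1/\varepsilon$ bits. This record does not refer to the mean values, which is why we need not know them.

The first fact is close to known results on the metric entropy of multivariate distribution functions (Blei, Gao, and Li, 2007), which yield nearly dimension-free rates in regression (Fang, Guntuboyina, and Sen, 2021). Those results take the arguments of the distribution function as observed. Here the arguments are differences in mean values, and their relation to the propensity scores varies across the models that we compare. For the second fact we borrow the counting argument by which Santos (2005) showed that few triangulations of a product of simplices are regular.

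Among related papers, Heckman, Urzua, and Vytlacil (2008), Lee and Salanié (2018), and Mountjoy (2022) rely on continuous instruments. Heckman and Pinto (2018) and Goff (2024) characterize point identification with discrete instruments. The closest work is that of Kamat, Norris, and Pecenco (2026), who compute sharp bounds with discrete instruments when the selection model is identified up to a finite-dimensional parameter. We leave the selection model nonparametric and we study how fast the identified set shrinks.

Section 1 sets up the model, and Section 2 measures its complexity. Section 3 contains the identification results and the lower bounds. Section 4 turns to targeting. All proofs are in the Appendices.

## 1 The Framework

Treatments take values in $\mathcal T=\{0,\ldots,K-1\}$ with $K\ge2$, and the instrument takes $n\ge2$ values $z\in\mathcal Z$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\Delta$ for the set of probability vectors on $\mathcal T$ with positive coordinates. The letter $C$ denotes absolute positive constants, while $c_K$ and $C_K$ denote positive constants that only depend on $K$. Their values may change from line to line.

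### 1.1 Assignment to Treatment

**Assumption 1 (ARUM).** *Potential treatments are*
$$T_i(z)=\arg\max_{t\in\mathcal T}\,\big(U_z(t)+u_{it}\big),$$
*where the mean values $U_z(t)$ are real numbers and $u_{is}-u_{it}$ has no atoms for $s\ne t$.*

**Assumption 2 (Valid instrument and bounded outcomes).** *We observe $Z_i$, $T_i=T_i(Z_i)$ and $Y_i=Y_i(T_i)$. The vector $(u_{it},Y_i(t))_{t\in\mathcal T}$ is independent of $Z_i$, and $Y_i(t)\in[0,1]$.*

LS also require the shocks to be continuously distributed with full support. Our upper bounds do not need this, and our lower bounds hold with it. Our independence condition is somewhat stronger than their mean independence within response-groups.

We call a distribution of $(u_{it},Y_i(t))_{t\in\mathcal T}$ that satisfies these assumptions a *population*. As a tool, we will also use *finite populations*, which consist of finitely many types; in these, ties are broken in favor of the lowest label.

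A *policy* is any vector $U\in\mathbb R^K$ of mean values. Extending the notation of LS, we write
$$P(t|U)=\Pr(T_i(U)=t),\qquad \bar E_U(t)=\mathbb E\big[Y_i(t)\mathbf 1(T_i(U)=t)\big],$$
and $P(U)$ for the vector of shares. The data reveal $p^z\equiv P(U_z)$, which we take to lie in $\Delta$, and $\bar E_z(t)\equiv\bar E_{U_z}(t)$. They do not reveal $U_z$.

### 1.2 Outcome Functions

**Definition 1 (Acyclic flows).** Two assignments of the same individuals to treatments have *acyclic flows* if the treatments can be ranked so that everyone whose treatment changes moves up.

With two treatments this is LATE-monotonicity. In general it excludes the direct two-way flows of LS, along with all longer cycles.

**Lemma 1 (Shares determine assignments).**

*(i) If two assignments with share vectors $p$ and $p'$ have acyclic flows, then the proportion of individuals who enter a given treatment and the proportion who leave it are each at most $\|p-p'\|/2$.*

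*(ii) Any two policies generate acyclic flows, in a population or in a finite population.*

*(iii) In any population, each $p\in\Delta$ equals $P(U)$ for some policy $U$.*

These facts are essentially known. Part (i) is a version of the stability bound of Bansil and Kitagawa (2020), and (iii) is the surjectivity property studied by Norets and Takahashi (2013). Part (iii) also shows that the propensity scores by themselves say nothing about the distribution of the shocks.

**Definition 2 (Outcome functions).** The *outcome function* of treatment $t$ is $\psi_t(p)=\bar E_U(t)$, where $U$ is any policy such that $P(U)=p$. The mean outcome under such a policy is $\Psi(p)=\sum_t\psi_t(p)$.

By Lemma 1, $\psi_t$ is well defined on $\Delta$ and
$$|\psi_t(p)-\psi_t(p')|\le\|p-p'\|/2. \tag{1.1}$$
The data give its values at $n$ points, since $\psi_t(p^z)=\bar E_z(t)$. Our question is what they imply elsewhere.

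**Example 1 (Judges and caseworkers).** Individuals are randomly assigned to $n$ decision-makers. Each has her own mean values, and the analyst does not know which treatments she favors. Then $\Psi(p)$ is the mean outcome under a decision-maker who uses the treatments in proportions $p$.

**Example 2 (Capacity policies).** A planner sets the number of slots in each program, and fees or waiting times adjust the mean values until the slots are filled. Let the treatments be Head Start, other preschools, and home care. If the share of Head Start rises by $a$ while the other preschools stay full, mean outcomes change by $\Psi(p+(a,0,-a))-\Psi(p)$. LS study a version of this policy in which vacated slots are reallocated by offers.

**Example 3 (Selection correction).** In a generalized Roy model, let $Y_i(t)$ be the unobserved part of earnings in occupation $t$. Then $\psi_t(p)/p_t$ is the control function of the earnings equation. Index sufficiency assumes that it only depends on a few coordinates of $p$.

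The unordered monotonicity of Heckman and Pinto (2018) makes the sets of individuals who take $t$ nested across instrument values. It thus reduces the problem to one dimension by assumption. LS show that it already fails in their $3\times3$ model, and we do not impose it.

## 2 The Complexity of ARUM

The number of response-groups can be of order $n^{K-1}$. Far fewer types are needed to approximate their aggregate behavior.

**Proposition 1 (Few types suffice).** *For every population and every $\varepsilon\in(0,1]$, there is a finite population with binary outcomes and at most*
$$m(\varepsilon)=\min\Big\{\frac{C_K}{\varepsilon}\log^{2K-4}\frac2\varepsilon,\ \ \frac{CK}{\varepsilon^2}\log\frac{2K}\varepsilon\Big\}$$
*types whose shares $\tilde P$ and average outcomes $\tilde E$ satisfy*
$$\|P(U)-\tilde P(U)\|\le\varepsilon\quad\text{and}\quad|\bar E_U(t)-\tilde E_U(t)|\le\varepsilon\qquad\text{for all }U\text{ and }t.$$

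This is not yet enough. The shocks of the types are real numbers with no natural scale, and rounding them can change the assignment that corresponds to given shares. We record instead the set of all assignments that policies can generate. An assignment belongs to this set if and only if every cyclical exchange of treatments among types lowers the sum of their shocks. Because utility is additive, the mean values cancel from this condition. Counting the possible answers gives the next result.

**Proposition 2 (Few outcome functions).** *For every $\varepsilon\in(0,1]$ there is a list of at most $e^{H(\varepsilon)}$ measurable functions on $\Delta$, where*
$$H(\varepsilon)=\min\Big\{\frac{C_K}{\varepsilon}\log^{2K-3}\frac2\varepsilon,\ \ \frac{CK^3}{\varepsilon^2}\log^2\frac{2K}\varepsilon\Big\},$$
*such that every outcome function of every population is uniformly within $\varepsilon$ of a function in the list.*

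For comparison, the class of bounded functions that satisfy (1.1) requires an $H(\varepsilon)$ of order $\varepsilon^{-(K-1)}$.

## 3 Identification

### 3.1 Policy Effects

We now suppose that the vectors $p^z$ are independent draws from a distribution $\pi$ on $\Delta$. In Example 1, this holds if the decision-makers are sampled from a common pool. In Example 2, an experimenter can randomize capacities. We place no restriction on $\pi$. Given $\delta\in(0,1)$, define
$$r_n=\min\Big\{\frac{C_K(\log n)^{2K-2}}{n},\ \ \frac{CK^{3/2}\log n}{\sqrt n}\Big\}+\frac{C\log(1/\delta)}{n}.$$

**Proposition 3 (Identification at rate $1/n$).** *Fix $\eta\ge0$. With probability at least $1-\delta$ over the draw of $(p^z)_{z\in\mathcal Z}$, the following holds for all $t$ and all pairs of populations. If their outcome functions satisfy $|\psi_t(p^z)-\psi'_t(p^z)|\le\eta$ for every $z$, then*
$$\int|\psi_t-\psi'_t|\,d\pi\le\eta+r_n.$$
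*In particular, taking $\eta=0$, the identified set for $\psi_t$ has diameter at most $r_n$ in $L^1(\pi)$, whatever the outcome data.*

The two populations may differ in their mean values, in their targeting patterns, and in the joint distribution of shocks and outcomes. The first term of the minimum gives the rate for fixed $K$. The second shows that about $K^3/\varepsilon^2$ instrument values suffice for accuracy $\varepsilon$, up to logarithms. Since the result applies to the outcome $\mathbf 1(Y_i\le y)$ for every $y$, it also covers distributional effects.

To obtain a scalar parameter, consider a reform that replaces a distribution $\mu$ of share vectors with another distribution $\mu'$. Suppose that both have densities bounded by $\Lambda$ with respect to $\pi$. The effect of the reform is
$$\int\Psi\,d\mu'-\int\Psi\,d\mu,$$
and its identified set has width at most $K\Lambda r_n$. The bound on the densities is an overlap condition: the proposition concerns interpolation, and is silent on policies outside the support of $\pi$.

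### 3.2 Selection Correction without Index Sufficiency

**Example 3 continued.** Let $z$ index cells, and let each cell have an observed characteristic $X_z\in[-1,1]$ that may affect the mean values in any way. Earnings in cell $z$ and occupation $t$ are
$$\beta_tX_z+e_i(t),\qquad|\beta_t|\le1,\qquad\mathbb E[e_i(t)\mid u_i]\in[0,1],$$
where $(u_i,e_i)$ is independent of the cell. Suppose that the pairs $(X_z,p^z)$ are independent draws of a vector $(X,p)$, and define
$$\nu_t=\inf_g\ \mathbb E\big[\,p_t\,|X-g(p)|\,\big],$$
where $g$ ranges over measurable functions. This number is positive unless $X$ is a function of the propensity scores.

**Proposition 4 (Selection-corrected coefficients).** *If $\nu_t>0$, then with probability at least $1-\delta$ the identified set for $\beta_t$ has diameter at most $r_n/\nu_t$.*

The usual nonparametric argument compares cells with nearly equal propensity scores, as in Ahn and Powell (1993). If $p$ has a bounded density, the closest two cells are typically at a distance of order $n^{-2/(K-1)}$, which hardly decreases with $n$ when there are many occupations. Proposition 4 does not require any two cells to be close.

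### 3.3 Sampling Error and Optimality

Return to Assumptions 1 and 2, and let each instrument value be assigned to $N/n$ independent observations. Define
$$\xi=\sqrt{\frac{n\log(4Kn/\delta)}{2N}}.$$
We *retain* a population if, for some mean values, all its $P(t|z)$ and $\bar E_z(t)$ are within $\xi$ of their sample analogs.

**Proposition 5 (A confidence set).** *With probability at least $1-2\delta$, the true population is retained, and every retained population satisfies*
$$\int|\psi'_t-\psi_t|\,d\pi\le(K+2)\xi+r_n\qquad\text{for all }t.$$

With $n$ of order $N^{1/3}$, the error is $N^{-1/3}$ up to logarithms, for any fixed $K$.

For our lower bounds, let $\bar p=(1/K,\ldots,1/K)$, let
$$\Delta_0=\{p\in\Delta:\|p-\bar p\|\le1/(8K)\},$$
and let $\pi_0$ be the uniform distribution on $\Delta_0$. All of our examples have binary outcomes, so that $P(t|z)$ and $\bar E_z(t)$ determine the whole distribution of $(Y_i,T_i)$ given $Z_i$.

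**Proposition 6 (The rates are optimal).** *Suppose that selection is known to follow the multinomial logit model.*

*(i) For every instrument with $n$ values, there are two populations that generate the same data and satisfy $\int(\psi_0-\psi'_0)\,d\pi_0\ge c_K/n$.*

*(ii) For every fixed allocation of $N$ observations to any number of instrument values, and for every estimator $\hat\psi_0$, some population has $\mathbb E\int|\hat\psi_0-\psi_0|\,d\pi_0\ge c_KN^{-1/3}$.*

In the logit model the propensity scores reveal the mean values, and hence the targeting pattern. As far as these rates are concerned, knowing the whole selection model is therefore worth at most a power of the logarithm.

### 3.4 Why Excluding Two-way Flows Is Not Enough

Place $K\ge3$ treatments on a circle, and let each individual hesitate between two neighbors. The shares then determine the $K$ cutoffs between neighbors only up to a common rotation. Flows are acyclic as long as the rotation varies slowly with $p$, so that it can be any function of $K-1$ variables with a small Lipschitz constant. Under ARUM, the differences in mean values must add up to zero around the circle. This ties the rotation to $K$ functions of one variable. The next result shows that no fixed number of policies can detect the difference.

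**Proposition 7 (Local restrictions give a slow rate).** *Let $K\ge3$ and $k\ge2$, and take any $n$ vectors $p^z\in\Delta_0$. There are two rules that assign the same individuals to treatments in proportions $p$, for each $p\in\Delta_0$, with the following properties.*

*(i) Under each rule, flows between any two points of $\Delta_0$ are acyclic.*

*(ii) Under each rule, the distributions of $(Y_i,T_i)$ at any $k$ points of $\Delta_0$ can be generated by a single ARUM model whose shocks are continuously distributed with full support.*

*(iii) The two rules coincide at every $p^z$, but their outcome functions satisfy*
$$\int(\psi_0-\psi'_0)\,d\pi_0=\int(\Psi-\Psi')\,d\pi_0\ \ge\ \frac{n^{-1/(K-1)}}{4096\,k^2K^4}.$$

The $k$ points in (ii) may be observed or counterfactual. Any bounds obtained by combining restrictions on $k$ policies at a time must allow for both rules, so they are at least as wide as the gap in (iii). Conversely, Lemma 1(i) attains the exponent $1/(K-1)$ when the $p^z$ form a regular grid.

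The contrast is also exponential in the number of treatments. To guarantee a width of $1/(8192\,k^2K^4)$, such bounds need at least $2^{K-1}$ instrument values. Under ARUM, a number that is polynomial in $K$ and $k$ suffices.

Propositions 3 and 7 together have a consequence for testing.

**Proposition 8 (No bounded test is sharp).** *For every $K\ge3$ and every $k$, there is a distribution of $(Y_i,T_i,Z_i)$, with a binary outcome and a finite-valued instrument, that no ARUM model generates, although its restriction to any $k$ instrument values is generated by an ARUM model with full support.*

With two treatments and a binary outcome, pairwise comparisons such as those of Kitagawa (2015) suffice: one can sort the instrument values by their propensity scores and interpolate. Pairwise comparisons are also sharp under the universal targeting assumption of LS (Bai, Huang, and Tabord-Meehan, 2026). Proposition 8 shows that nothing of the kind is available for ARUM itself. It is an analog, for the observable distribution of outcomes and treatments, of the non-axiomatizability theorem of Scott and Suppes (1958).

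## 4 What Targeting Adds

Proposition 3 says that two models that fit the data nearly agree on most policies. The exceptional policies depend on the two models, however, and any given policy can be exceptional.

**Proposition 9 (A single policy).** *Suppose that in the data, $Y_i$ is a fair coin that is independent of $(T_i,Z_i)$. For every $p^*\in\Delta_0$, the identified set for $\psi_0(p^*)$ has diameter at least*
$$2^{-K-1}\min\Big\{\frac1K,\ \min_z\|p^*-p^z\|\Big\}.$$

Whatever the $p^z$, this is at least $c_Kn^{-1/(K-1)}$ for some $p^*$. To do better, the analyst must know something about what the instrument does. Suppose therefore that it is a vector of *doses* $z=(z_1,\ldots,z_{K-1})$, with
$$U_z(0)=0\quad\text{and}\quad U_z(t)=\phi_t(z_t)\ \text{ for }t\ge1, \tag{4.1}$$
where each $\phi_t$ is continuous and strictly increasing. In the language of LS, treatment 0 is the reference treatment and an increase in $z_t$ strictly targets treatment $t$. We call a finite set of dose vectors a *design*.

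**Proposition 10 (Uniform identification with targeting instruments).** *Fix a model that satisfies (4.1), and $\varepsilon\in(0,1]$. The designs below depend on its selection model but not on its outcomes.*

*(i) Suppose that $\phi_t(z_t)=z_t$ is known. There is a design in $[-2,2]^{K-1}$ with at most $C_K\,\varepsilon^{-1}\log^{2K-4}(2/\varepsilon)$ points such that every population that generates the same data on the design has values of $P(t|z)$ and $\bar E_z(t)$ within $\varepsilon$ of the true ones, for all $t$ and all $z\in[0,1]^{K-1}$.*

*(ii) Suppose in addition that the true differences $u_{is}-u_{it}$ have densities bounded by $M$. For $z,z'\in[0,1]^{K-1}$ and $s\ne t$, let $C_{st}$ be the complier group $\{i:T_i(z)=s,\ T_i(z')=t\}$. The same design identifies*
$$\Pr(i\in C_{st}),\qquad\mathbb E[Y_i(t)\mathbf 1(i\in C_{st})],\qquad\mathbb E[Y_i(s)\mathbf 1(i\in C_{st})]$$
*within $4(KM+1)\sqrt\varepsilon$, for all these groups simultaneously.*

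*(iii) Suppose instead that the $\phi_t$ are unknown, and that the true $P(t|z)$ is Lipschitz in $z_t$ with constant $\Lambda\ge1$ for each $t\ge1$. Then the conclusion of (i) holds among all models of the form (4.1), with a design in $[0,1]^{K-1}$ of at most $C_K\Lambda\,\varepsilon^{-2}\log^{2K-4}(2/\varepsilon)$ points.*

Part (i) applies to cash subsidies when utility is measured in money. The example used for Proposition 6(i) shows that its rate is optimal up to logarithms. Part (ii) covers local average treatment effects on specific margins, such as the two Head Start effects that LS bound under positive selection. Part (iii) only requires knowing which dose targets which treatment.

A full factorial design with step $\varepsilon$ would have of order $\varepsilon^{-(K-1)}$ arms. Ours are unions of small two-level factorial blocks, in the spirit of the sparse grids of Smolyak (1963). The bounds rest on inclusions between sets of individuals. They remain valid, although they may be wider, if the design is computed from a wrong guess about the selection model.

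## Concluding Remarks

ARUM is often adopted as a convenient way to restrict flows between treatments. We have shown that it has much more identifying power than these restrictions, and that this power only appears when many instrument values are used jointly. On average over policies, it makes the rate of identification independent of the number of treatments, up to logarithms. Targeting is what extends this to each policy.

Several questions remain open. We have not optimized the powers of the logarithms or the factor $K^3$, and our bounds describe rates rather than numerical widths for small $n$. We do not know whether the rates in parts (ii) and (iii) of Proposition 10 are optimal. Finally, Proposition 1 suggests computing bounds with latent class models, but the resulting program is not convex and we give no efficient algorithm for it.

## Appendix A: Proofs for Sections 1 and 2

**Proof of Lemma 1.** (i) Let $S$ consist of $t$ and all treatments ranked above it. Nobody leaves $S$, and everybody who enters $t$ comes from outside $S$. The proportion who enter $t$ is therefore at most $p'(S)-p(S)\le\|p-p'\|/2$. Exchanging the two assignments and reversing the ranking gives the bound on those who leave.

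(ii) Suppose that $i$ takes $s$ under $U$ and $t\ne s$ under $U'$. Adding the two optimality conditions gives $U'(t)-U(t)\ge U'(s)-U(s)$. Equality would mean that $s$ and $t$ are tied under both policies, and the tie-breaking rule would then require both $s<t$ and $t<s$. Hence the inequality is strict, and we can rank the treatments by $U'-U$.

(iii) Let $W(U)=\mathbb E[\max_t(U(t)+u_{it})-\max_tu_{it}]$. Since ties have probability zero, dominated convergence shows that this finite convex function is differentiable with gradient $P(U)$. The function $W(U)-p\cdot U$ is unchanged when a constant is added to all coordinates of $U$. Normalize $\max_tU(t)=0$ and write $\min_tU(t)=-a$. Then
$$W(U)-p\cdot U\ge a\min_tp_t-\mathbb E\min\{a,\ \max_tu_{it}-\min_tu_{it}\}.$$
The last expectation is $o(a)$ as $a\to\infty$. Hence a minimizer exists, and it satisfies $P(U)=p$. ∎

A *box* is a product of intervals $(a,b]$ with $-\infty\le a<b\le\infty$. An *orthant* is a product of half-lines, each of the form $(-\infty,\theta)$ or $(-\infty,\theta]$. The next lemma applies the range tree of Bentley (1980) to a probability distribution.

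**Lemma 2 (Sandwiching orthants).** *Take a distribution on $\mathbb R^d$ with continuous marginals and an integer $L\ge0$. There is a family of at most $2^L(L+1)^{d-1}$ boxes with the following property. For every orthant $O$ there are sets $O^-\subset O\subset O^+$, each a disjoint union of boxes of the family, such that*
$$\Pr(O^+\setminus O^-)\le2^{-L}(L+1)^{d-1}.$$

**Proof.** Cut the first axis into $2^L$ consecutive intervals $(a,b]$ of equal probability, which we call leaves. If $d=1$, the leaves form the family.

Let $d\ge2$ and argue by induction. For $l=1,\ldots,L$, group the leaves into $2^l$ consecutive intervals $I$ of probability $2^{-l}$, which we call intervals of level $l$. Conditionally on the first coordinate being in $I$, the other coordinates have continuous marginals. Apply the induction hypothesis to this conditional distribution, with $L-l$ in place of $L$, and put in the family the product of $I$ with each resulting box. Add the product of each leaf with $\mathbb R^{d-1}$. The number of boxes is at most
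$$2^L+\sum_{l=1}^L2^l\,2^{L-l}(L+1)^{d-2}\le2^L(L+1)^{d-1}.$$

Given an orthant, consider the leaf that contains its first threshold. By binary expansion, the leaves to its left form a disjoint union of intervals $I$, with at most one of each level. Over each of these intervals, use the inner and outer sets given by the induction hypothesis. Add to $O^+$ the product of the threshold leaf with $\mathbb R^{d-1}$. Then
$$\Pr(O^+\setminus O^-)\le2^{-L}+\sum_{l=1}^L2^{-l}\,2^{-(L-l)}(L+1)^{d-2}\le2^{-L}(L+1)^{d-1}.\qquad∎$$

Take $d=K-1$ and the smallest $L$ for which the error is at most $\varepsilon$. Then $L\le C_K\log(2/\varepsilon)$ and $2^L\le2(L+1)^{d-1}/\varepsilon$. The number of boxes is therefore at most
$$b(\varepsilon)=C_K\,\varepsilon^{-1}\log^{2K-4}(2/\varepsilon). \tag{A.1}$$

**Proof of Proposition 1.** Replace each $Y_i(t)$ with a binary variable that has the same mean given $u_i$. This changes none of the $\bar E_U(t)$.

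*First bound.* Let $v_i^t=(u_{is}-u_{it})_{s\ne t}$. Individual $i$ takes $t$ under $U$ if and only if $v_i^t$ lies in the orthant with thresholds $U(t)-U(s)$, which is open in the coordinates $s<t$ and closed in the others. Apply Lemma 2 to each $v_i^t$ with error $\varepsilon/K$, and call $\mathcal B_t$ the resulting family. The random vector with components
$$\mathbf 1(v_i^t\in B)\quad\text{and}\quad Y_i(t)\mathbf 1(v_i^t\in B),\qquad t\in\mathcal T,\ B\in\mathcal B_t,$$
takes finitely many values. By Carathéodory's theorem, its mean is a convex combination of at most $2Kb(\varepsilon/K)+1$ of them. Choose one type $(u,y)$ that produces each of these values, and give it the corresponding weight.

This finite population has the same probabilities and the same expectations of $Y_i(t)\mathbf 1(\cdot)$ as the original one on all the sets $O^-$ and $O^+$ built from $\mathcal B_t$. Both $P(t|U)$ and $\tilde P(t|U)$ lie between $\Pr(O^-)$ and $\Pr(O^+)$, so they differ by at most $\varepsilon/K$. Since $0\le Y_i(t)\le1$, the same holds for $\bar E_U(t)$ and $\tilde E_U(t)$.

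*Second bound.* Draw $m$ individuals independently and give them equal weights. Consider the events $\{T_i(U)\in S\}$ and $\{Y_i(t)=1,\ T_i(U)=t\}$, for all $U$, all $S\subset\mathcal T$ and all $t$. By Lemma 1(i) and (ii), the assignment of any $m$ individuals under a policy is determined by the number who take each treatment. These events therefore pick out at most $(2^K+K)(m+1)^K$ subsets of the $m$ individuals.

If a class of events picks out at most $\mathcal S$ subsets of any $m$ points, the expected largest deviation between frequencies and probabilities is at most $C\sqrt{\log(2\mathcal S)/m}$ (Devroye and Lugosi, 2001, Theorem 3.1). Here this is at most $C\sqrt{K\log(m+1)/m}$, which falls below $\varepsilon/2$ for some $m\le CK\varepsilon^{-2}\log(2K/\varepsilon)$. Since $\|p-p'\|=2\max_S|p(S)-p'(S)|$, some sample has the required properties. ∎

**Proof of Proposition 2.** Apply Proposition 1 with $\varepsilon/4$. Adding types of weight zero, we may assume that there are exactly $m=\lceil m(\varepsilon/4)\rceil$ types $(u_j,y_j)$. Let $Q=\lceil4m/\varepsilon\rceil$. Round each weight up or down to a multiple $w_j$ of $1/Q$, keeping the sum equal to one. The errors in Proposition 1 are now at most $\varepsilon/2$.

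Let $\mathcal A\subset\mathcal T^m$ be the set of assignments of the types that some policy generates. For $\alpha\in\mathcal A$, write
$$q_t(\alpha)=\sum_jw_j\mathbf 1(\alpha_j=t),\qquad e_t(\alpha)=\sum_jw_jy_j(t)\mathbf 1(\alpha_j=t).$$
Given $p\in\Delta$, let $\alpha(p)$ be the lexicographically first minimizer of $\|p-q(\alpha)\|$ over $\mathcal A$, and define $g(p)=e_t(\alpha(p))$.

*The function $g$ approximates $\psi_t$.* Choose $U$ with $P(U)=p$, and let $\alpha^U$ be the assignment of the types under $U$. Then $\|p-q(\alpha^U)\|\le\varepsilon/2$, so that $\|q(\alpha(p))-q(\alpha^U)\|\le\varepsilon$. Lemma 1 gives $|g(p)-e_t(\alpha^U)|\le\varepsilon/2$. Since $|e_t(\alpha^U)-\psi_t(p)|\le\varepsilon/2$, we have $|g(p)-\psi_t(p)|\le\varepsilon$.

*There are few such functions.* The function $g$ only depends on $t$, the weights, the $y_j(t)$, and $\mathcal A$. The first three take at most $K(Q+1)^m2^m$ values. It remains to count the sets $\mathcal A$.

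Subtracting a small multiple of $s$ from each $U(s)$ resolves all ties in the same way as the tie-breaking rule. Hence $\alpha\in\mathcal A$ if and only if the system
$$U(s)-U(\alpha_j)<u_{j\alpha_j}-u_{js}\qquad\text{for all }j\text{ and all }s\ne\alpha_j \tag{A.2}$$
has a solution. View each inequality as an arc from $\alpha_j$ to $s$, whose length is the right-hand side. The system has a solution if and only if every simple cycle has positive length. Necessity follows by summation. For sufficiency, shorten all arcs slightly while keeping the cycles positive, and let $U(s)$ be the length of the shortest path that ends at $s$, the empty path included.

It follows that $\mathcal A$ is determined by the signs of the linear forms
$$\sum_{r=1}^l\big(u_{j_rt_r}-u_{j_rt_{r+1}}\big),\qquad2\le l\le K,\quad t_{l+1}=t_1.$$
There are at most $A=2(mK)^K$ such forms, in $D=mK$ variables. Now $A$ linear forms in $D$ variables have at most $\sum_{i\le D}\binom Ai2^i\le(2A+1)^D$ sign vectors. This follows by induction, since a new form adds at most two cells for each cell that the others cut out in its kernel.

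The logarithm of the number of functions $g$ is therefore at most $CmK^2\log(2mK/\varepsilon)$. Substituting the two bounds on $m$ gives the two bounds on $H$. ∎

## Appendix B: Proofs for Section 3

**Proof of Propositions 3 and 4.** Let $\Pi$ be the distribution of $(X_z,p^z)$, with $X_z=0$ in the case of Proposition 3. Let $\mathcal F$ consist of all functions
$$f(X,p)=bXp_t+\psi_t(p)-\psi'_t(p),$$
for $|b|\le2$, any $t$, and any two populations. They are bounded by 4. By Proposition 2, there is a list of at most $e^{H_1(\varepsilon)}$ functions that approximates each of them uniformly within $\varepsilon$, where $H_1(\varepsilon)=2H(\varepsilon/3)+\log(CK/\varepsilon)$. The function $H_1$ obeys the same bounds as $H$, with larger constants.

For $l=1,\ldots,L=\lceil\log_2n\rceil$, set
$$\varepsilon_l=4\cdot2^{-l},\qquad\kappa_l=\frac{H_1(\varepsilon_l/4)+\log(2^l/\delta)}{n}.$$
For each $g$ in the list of accuracy $\varepsilon_l/4$, let $A_g=\{|g|>\eta+\varepsilon_l/2\}$. If $\Pi(A_g)>\kappa_l$, the probability that none of the $n$ draws falls in $A_g$ is at most $e^{-n\kappa_l}$. By a union bound, with probability at least $1-\delta$ every such set contains a draw, for every $l$. We work on this event.

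Suppose that $f\in\mathcal F$ satisfies $|f|\le\eta$ at all the draws, and let $g$ approximate it within $\varepsilon_l/4$. Then $A_g$ contains no draw, so that $\Pi(A_g)\le\kappa_l$. Moreover, $A_g$ contains $\{|f|>\eta+\varepsilon_l\}$. Therefore
$$\int|f|\,d\Pi\le\eta+\int_0^4\Pi(|f|>\eta+s)\,ds\le\eta+\varepsilon_L+\sum_{l=1}^L\varepsilon_l\min\{1,\kappa_l\}.$$

The term $\varepsilon_L$ and the terms $\log(2^l/\delta)$ contribute at most $C(1+\log(1/\delta))/n$. With the first bound on $H_1$, each of the $L$ remaining terms is at most $C_K(\log n)^{2K-3}/n$. For the second bound we may assume $K\le n$, as the claim is otherwise trivial. With $a=CK^3(\log n)^2/n$, the remaining terms then add up to at most
$$\sum_l\min\{\varepsilon_l,\ a/\varepsilon_l\}\le4\sqrt a.$$
This proves that $\int|f|\,d\Pi\le\eta+r_n$. Taking $b=0$ gives Proposition 3.

In the setting of Proposition 4, we have $\bar E_z(t)=\beta_tX_zp^z_t+\psi_t(p^z)$, where $\psi_t$ is the outcome function for the outcome $\mathbb E[e_i(t)\mid u_i]$. If two models fit the data and $b=\beta_t-\beta'_t\ne0$, the corresponding $f$ vanishes at all the draws. With $g(p)=(\psi'_t(p)-\psi_t(p))/(bp_t)$, we obtain
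$$|b|\,\nu_t\le|b|\,\mathbb E\big[p_t|X-g(p)|\big]=\int|f|\,d\Pi\le r_n.\qquad∎$$

**Proof of Proposition 5.** By Hoeffding's inequality, with probability at least $1-\delta$ all $2Kn$ sample means are within $\xi$ of their expectations. The true population is then retained. Any other retained population has mean values $U'_z$ at which its shares are within $2K\xi$ of $p^z$ in norm, and its average outcomes are within $2\xi$ of $\psi_t(p^z)$. Lemma 1 gives $|\psi'_t(p^z)-\psi_t(p^z)|\le(K+2)\xi$. Apply Proposition 3 with $\eta=(K+2)\xi$. ∎

**Proof of Proposition 6.** Let $v_s=u_{is}-u_{i0}$ for $s\ge1$, and let $f$ be the density of $v$, which is continuous and positive. At shares $p$, treatment 0 is chosen when $v\le\theta$, where $\theta_s=\log(p_0/p_s)$. The map $p\mapsto\theta$ is a diffeomorphism, and it sends $\Delta_0$ onto a compact neighborhood of zero within $(-1/2,1/2)^{K-1}$. Under $\pi_0$, the density of $\theta_1$ is therefore bounded above, and it is bounded below on some interval $I\subset(-1/2,1/2)$.

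Let $S=[-1,1]\times[-2,-1]^{K-2}$ and $f_0=\min_Sf$. For a 1-Lipschitz function $G$ that vanishes outside $(-1,1)$, set
$$\Pr(Y_i(0)=1\mid u_i)=\frac12+\frac{f_0\,G'(v_1)\mathbf 1(v\in S)}{4f(v)}\in\Big[\frac14,\frac34\Big],$$
and let the other outcomes be fair coins. Then
$$\psi_0(p)=\frac{p_0}2+\frac{f_0}4\,G(\theta_1)B(\theta), \tag{B.1}$$
where $B(\theta)\in[0,1]$ is the volume of the part of $[-2,-1]^{K-2}$ that lies below $(\theta_2,\ldots,\theta_{K-1})$. We have $B=1$ on $\Delta_0$, and we set $B\equiv1$ if $K=2$.

(i) Let $G(x)$ be the distance from $x$ to the union of $\{|x|\ge1\}$ and the $n$ observed values of $\theta_1$. This population generates the same data as the one with $G=0$. As $\pi_0(G(\theta_1)\le s)\le C_Kns$ for all $s>0$, we have $\int G(\theta_1)\,d\pi_0\ge c_K/n$.

(ii) We use Assouad's method (Tsybakov, 2009, Chapter 2). Cut $I$ into $J$ equal intervals $I_j$, let $G_j$ be the distance to the complement of $I_j$, and take $G=\sum_j\sigma_jG_j$ with $\sigma\in\{0,1\}^J$. Switching $\sigma_j$ only changes $\psi_0$ on $\{\theta_1\in I_j\}$, by at least $c_K/J^2$ in $L^1(\pi_0)$.

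It only affects the $N_j$ observations whose instrument value has $\theta_1\in I_j$. For each of them it moves the probabilities of two cells by at most $f_0B/(4J)$. These cells have probability at least $p_0/4$, and $p_0\ge f_0B/2$. The Kullback–Leibler divergence between the two samples is thus at most $C_KN_j/J^2$.

At least half of the indices have $N_j\le2N/J$. Choosing $J$ to be a large enough multiple of $N^{1/3}$ makes their divergences at most one. By Pinsker's inequality, the expected error on each of the corresponding sets, averaged over $\sigma$, is at least $c_K/J^2$. Summing gives $c_K/J$. ∎

**Proof of Proposition 7.**

*Step 1: the circle.* Treatment labels are taken modulo $K$. Split the individuals into $K$ equal groups, and give each individual a position $\omega$ that is uniform on $[-1/2,1/2]$. Given cutoffs $a_j\in[-1/2,1/2]$, a member of group $j$ takes $j+1$ if $\omega<a_j$, and takes $j$ otherwise. The share of treatment $j$ is $(1+a_{j-1}-a_j)/K$. Define
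$$c_j(p)=-K\sum_{l=1}^j(p_l-1/K),\qquad j=0,\ldots,K-1,$$
so that $c_0=0$. The shares equal $p$ whenever $a_j-c_j(p)$ does not depend on $j$.

Write $D(p,p')=\max_j|c_j(p)-c_j(p')|$. Since $Kp_j=1+c_{j-1}(p)-c_j(p)$, we have
$$\|p-p'\|\le2D(p,p').$$
Moreover, $|c_j(p)|\le K\|p-\bar p\|/2$, which is at most $1/16$ on $\Delta_0$.

Let $\bar c(p)$ be the average of the $c_j(p)$. Our two rules use the cutoffs
$$a_j(p)=c_j(p)-\bar c(p)+h(p),$$
with $h(p)=\min_z\|p-p^z\|/(4K)$ for the first and $h=0$ for the second. In both cases $|a_j|\le1/4$ and $|h(p)-h(p')|\le D(p,p')/(2K)$.

Set $\kappa=1/(32Kk^2)$. All outcomes are fair coins, except that $\Pr(Y_i(0)=1)=1/2-\kappa$ in group 0, independently of $\omega$. Then $\psi_t(p)=p_t/2$ for $t\ne0$, and
$$\psi_0(p)=\frac{p_0}2+\frac{g(p)}K,\qquad g(p)=-\kappa\Big(\frac12-a_0(p)\Big). \tag{B.2}$$
Note that $|g|\le\kappa$ and $|g(p)-g(p')|\le2\kappa D(p,p')$.

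*Step 2: proof of (iii).* The rules coincide at each $p^z$, where $h$ vanishes. The set $\Delta_0$ is a ball of radius $\rho=1/(8K)$ in a space of dimension $K-1$. The $n$ balls of radius $\rho(2n)^{-1/(K-1)}$ around the $p^z$ thus cover at most half of it. By (B.2), the two outcome functions differ by $\kappa h/K$, and
$$\int\frac{\kappa h}K\,d\pi_0\ge\frac{\kappa}{4K^2}\cdot\frac\rho2\,(2n)^{-1/(K-1)}\ge\frac{n^{-1/(K-1)}}{4096\,k^2K^4}.$$

*Step 3: proof of (i).* Take $p\ne p'$, and write $D=D(p,p')$. Flows only occur between neighbors. Since $K\ge3$, each pair of neighbors corresponds to a single group, whose movers all go in one direction. The only possible cycle therefore goes around the whole circle, and it requires all cutoffs to move in the same direction.

Since $c_0=0$, the changes in the $c_j$ have a range of at least $D$. One of them thus exceeds their average by at least $D/K$, and another falls short of it by at least $D/K$. The change in $h$ is at most $D/(2K)$. Hence one cutoff rises and another falls. The graph of flows has no cycle, which yields a ranking as in Definition 1.

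*Step 4: ARUM on the circle.* Take positive weights $w_j$ that sum to one. In group $j$, let $u_{ij}$ be standard normal and $u_{i,j+1}=u_{ij}-w_j\omega$. For the other treatments $s$, let $u_{is}-u_{ij}$ be uniform on $[-2,-1]$. All these draws are independent. For $\|p-\bar p\|\le2\rho$, define
$$a^w_j(p)=c_j(p)-\sum_lw_lc_l(p).$$
Then $|a_j^w|\le1/4$ and $\sum_jw_ja_j^w=0$. There is thus a policy with $U(j+1)-U(j)=w_ja_j^w$ for all $j$, and its mean values differ by at most $1/4$. Under this policy, a member of group $j$ takes $j+1$ if $\omega<a_j^w$ and $j$ if $\omega>a_j^w$. The shares are $p$. In particular, the rule with $h=0$ is the ARUM model with $w_j=1/K$.

*Step 5: proof of (ii).* Take distinct points $q^1,\ldots,q^k$ in $\Delta_0$, and let $\gamma=1/(2Kk^2)$. We claim that for some $w$,
$$|a_0^w(q^\alpha)-a_0^w(q^\beta)|\ge\gamma D(q^\alpha,q^\beta)\qquad\text{for all }\alpha\ne\beta. \tag{B.3}$$
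Draw $w_1,\ldots,w_{K-1}$ independently and uniformly on $(0,1/K)$, and let $w_0$ be the remainder. Recall that $a_0^w=-\sum_{l\ge1}w_lc_l$. For a given pair, condition on all of these draws except one whose index attains the maximum in $D$. The difference in (B.3) is then uniform on an interval of length $D/K$, so the inequality fails with probability at most $2\gamma K=1/k^2$. There are fewer than $k^2$ pairs, which proves the claim.

Mix the population of Step 4, with weight $1-\lambda$, and a logit population, with weight $\lambda\le1/2$. The shocks of the mixture are continuously distributed with full support. By Lemma 1(iii), some policy gives it the shares $q^\alpha$. Under that policy, the circle has shares $\tilde q^\alpha$ with $\|\tilde q^\alpha-q^\alpha\|\le2\lambda$. For small $\lambda$, Step 4 applies to $\tilde q^\alpha$, and Lemma 1 shows that the circle is almost surely assigned according to the cutoffs $a_j^w(\tilde q^\alpha)$. For $\lambda$ small enough, the points $x_\alpha=a_0^w(\tilde q^\alpha)$ also satisfy $|x_\alpha-x_\beta|\ge\gamma D(q^\alpha,q^\beta)/2$.

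Let $\Gamma$ be the piecewise linear function with
$$\Gamma(x_\alpha)=\frac{g(q^\alpha)}{1-\lambda},\qquad\Gamma(1/2)=0,$$
that is constant to the left of the smallest $x_\alpha$. Between two consecutive $x_\alpha$, its slope is at most $8\kappa/\gamma=1/2$ in absolute value. On the last piece, it is at most $8\kappa\le1/2$. We can therefore set $\Pr(Y_i(0)=1\mid\omega)=1/2-\Gamma'(\omega)$ in group 0 of the circle, and let all other outcomes be fair coins. At $q^\alpha$, this model has
$$\bar E(0)=\frac{q_0^\alpha}2-\frac{1-\lambda}K\int_{x_\alpha}^{1/2}\Gamma'(\omega)\,d\omega=\frac{q_0^\alpha}2+\frac{g(q^\alpha)}K,$$
and $\bar E(t)=q^\alpha_t/2$ for $t\ne0$. This agrees with (B.2). Since outcomes are binary, the distributions of $(Y_i,T_i)$ agree. ∎

**Proof of Proposition 8.** We may assume $k\ge2$. Take $\delta=1/2$ and $\eta=0$. As $K\ge3$, we can choose $n$ so large that $r_n$ is less than half of the lower bound in Proposition 7(iii). Fix points $p^z\in\Delta_0$ for which the conclusion of Proposition 3 holds with $\pi=\pi_0$. Let $\psi_0$ and $\psi_0'$ be the outcome functions of the first and second rules above. By Step 4, $\psi_0'$ comes from an ARUM model.

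Add to the $p^z$ a finite subset of $\Delta_0$ that comes within $\zeta$ of every point of $\Delta_0$, and consider the data that the first rule generates on this larger set. Any $k$ of its instrument values are consistent with ARUM, by Proposition 7(ii).

Suppose that an ARUM model with outcome function $\psi_0''$ generated all of these data. It would agree with $\psi_0'$ at every $p^z$, so that $\int|\psi_0''-\psi_0'|\,d\pi_0\le r_n$. Both $\psi_0''$ and $\psi_0$ satisfy (1.1) on $\Delta_0$, by Lemma 1(i), so that $|\psi_0''-\psi_0|\le\zeta$ there. Hence $\int|\psi_0-\psi_0'|\,d\pi_0\le r_n+\zeta$. For small $\zeta$, this contradicts Proposition 7(iii). ∎

## Appendix C: Proofs for Section 4

**Proof of Proposition 9.** Let $a$ be the minimum in the statement, which we may assume positive, and let $\lambda=a/4$. For a fraction $\lambda$ of the individuals, let $u_{i0}$ be standard normal, and let $v=(u_{is}-u_{i0})_{s\ge1}$ be independent of it and uniform on $[-\zeta,\zeta]^{K-1}$. Their shares $q$ at $U=0$ do not depend on $\zeta$. Let the other individuals follow a logit model whose shares at $U=0$ are $(p^*-\lambda q)/(1-\lambda)$. This vector is in $\Delta$ since $\lambda<\min_tp_t^*$. The overall shares at $U=0$ are $p^*$.

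Normalize $U(0)=0$. If $|U(s)|<\zeta$ for all $s$, then $\|P(U)-p^*\|\le2\lambda+o(1)$ as $\zeta\to0$. For small $\zeta$ this is less than $a$. Any policy that generates one of the $p^z$ must therefore have $|U(s)|\ge\zeta$ for some $s$.

Now define two populations. All outcomes are fair coins, except that in the first fraction
$$\Pr(Y_i(0)=1\mid v)=\frac12\pm\frac12\prod_{s\ge1}\operatorname{sign}(v_s).$$
Then
$$\bar E_U(0)=\frac{P(0|U)}2\pm\frac\lambda2\prod_{s\ge1}\mathbb E\big[\operatorname{sign}(v_s)\mathbf 1(v_s\le-U(s))\big].$$
The product vanishes if some $|U(s)|\ge\zeta$, so both populations generate the data. At $U=0$, their values differ by $\lambda2^{-(K-1)}=2^{-K-1}a$. ∎

**Lemma 3 (Determining all orthants from a few).** *Let $v\in\mathbb R^{K-1}$ have continuous marginals, and let $\Theta=\prod_s[\underline\theta_s,\bar\theta_s]$ with $\underline\theta_s\le\bar\theta_s$. There is a set $\Theta_0\subset\Theta$ of at most $2^{K-1}b(\varepsilon)$ points with the following property. Let $Y$ and $Y'$ take values in $[0,1]$. If $(v,Y)$ and $(v',Y')$ give the same values to $\Pr(v\le\theta)$ and $\mathbb E[Y\mathbf 1(v\le\theta)]$ on $\Theta_0$, then these values differ by at most $\varepsilon$ on all of $\Theta$.*

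**Proof.** Let $\xi_s$ be uniform on $[0,1]$, independent of each other and of everything else. Define $\hat v_s=v_s$ if $v_s>\underline\theta_s$ and $\hat v_s=\underline\theta_s-\xi_s$ otherwise. Define $\hat v'$ in the same way. For any $\theta$,
$$\mathbb E[Y\mathbf 1(\hat v\le\theta)]=\mathbb E[Y\mathbf 1(v\le\theta\vee\underline\theta)]\ \prod_s\Pr(\underline\theta_s-\xi_s\le\theta_s), \tag{C.1}$$
where $\vee$ is the coordinatewise maximum. The same identity holds with $Y=1$, and for $(v',Y')$.

Apply Lemma 2 to $\hat v$ with error $\varepsilon$. For each box $B$, inclusion–exclusion writes $\mathbf 1(\hat v\in B,\ \hat v\le\bar\theta)$ as a signed sum of at most $2^{K-1}$ indicators $\mathbf 1(\hat v\le\theta)$ with $\theta\le\bar\theta$. Let $\Theta_0$ collect the corresponding points $\theta\vee\underline\theta$. By (C.1), the two pairs give the same probability and the same outcome moment to each of these truncated boxes.

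For $\theta\in\Theta$, we have $\{v\le\theta\}=\{\hat v\le\theta\}$, and likewise for $v'$. This orthant lies between the truncations of $O^-$ and $O^+$ at $\bar\theta$. The two pairs agree on these two sets, whose probabilities differ by at most $\varepsilon$. ∎

**Proof of Proposition 10.** Set $z_0=0$, and let $\phi_0$ be the identity.

(i) Almost surely, $T_i(z)=t$ if and only if $v_i^t\le\theta$, where $v_i^t=(u_{is}-u_{it})_{s\ne t}$ and $\theta_s=z_t-z_s$. Every $\theta\in[-1,1]^{K-1}$ is produced by doses in $[-2,2]^{K-1}$, and all doses in $[0,1]^{K-1}$ produce such a $\theta$. Apply Lemma 3 to each $v_i^t$ with $\Theta=[-1,1]^{K-1}$, and take the union of the $K$ resulting designs. Its size follows from (A.1).

(ii) Write $v=v_i^t$. Up to a null set, the group $C_{st}$ is defined by
$$z_t-z_s<v_s\le z'_t-z'_s\quad\text{and}\quad v_r\le\min\{z'_t-z'_r,\ v_s+z_s-z_r\}\ \text{ for }r\ne s,t.$$
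If the interval for $v_s$ is empty, there is nothing to prove. Otherwise, cut it into $J$ equal pieces, each of length at most $2/J$. On each piece, replace $v_s$ inside the minimum by the left endpoint to obtain a set $C^-$, and by the right endpoint to obtain a set $C^+$. Then $C^-\subset C_{st}\subset C^+$.

The indicator of each of these two sets is a signed sum of $2J$ indicators of orthants with thresholds in $[-1,1]^{K-1}$. By the proof of (i), their probabilities and their moments of $Y_i(t)$ are identified within $2J\varepsilon$. On $C^+\setminus C^-$, some $r\ne s,t$ satisfies $|u_{ir}-u_{is}-(z_s-z_r)|\le2/J$. The true probability of this set is thus at most $4KM/J$.

It follows that $\Pr(i\in C_{st})$ and $\mathbb E[Y_i(t)\mathbf 1(i\in C_{st})]$ are identified within $2J\varepsilon+4KM/J$. Take $J=\lceil\varepsilon^{-1/2}\rceil$. Exchanging $(z,s)$ and $(z',t)$ gives the result for $Y_i(s)$.

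(iii) Extend each $\phi_s$ from $[0,1]$ to a continuous increasing bijection of $\mathbb R$. Fix $t$ and a value $a$ of $z_t$. Almost surely, $T_i(z)=t$ if and only if
$$v_s\equiv-\phi_s^{-1}\big(\phi_t(a)+u_{it}-u_{is}\big)\le-z_s\qquad\text{for all }s\ne t.$$
The vector $v$ has continuous marginals. Any other model of the form (4.1) defines its own vector $v'$ in the same way. Apply Lemma 3 with error $\varepsilon/2$, where the range of $\theta_s$ is $[-1,0]$ for $s\ge1$ and $\{0\}$ for $s=0$. This identifies $P(t|z)$ and $\bar E_z(t)$ within $\varepsilon/2$ on the slice $z_t=a$. For $t=0$, this slice contains all dose vectors.

For $t\ge1$, repeat the construction for $a=0,1/J,\ldots,1$, with $J=\lceil2\Lambda/\varepsilon\rceil$. In every model of the form (4.1), the set of individuals who take $t$ grows with $z_t$. Both $P(t|z)$ and $\bar E_z(t)$ therefore lie between their values on the two neighboring slices. In the true model, these two values differ by at most $\Lambda/J\le\varepsilon/2$. The total error is at most $\varepsilon$, and the design has at most $K(J+1)2^{K-1}b(\varepsilon/2)$ points. ∎
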